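# Finite-Sample Inference for All Equivalent Models in High-dimensional Linear Regression, with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under perfect collinearity, a regression mean can have many sparsest representations. Wang, Xie and Zhang left open the construction of a confidence set that covers all of them. We give a construction and determine its worst-case cost, for Gaussian errors with known variance and known model size $k$. Let $D=nC_{\min}/\sigma^2$ measure the separation between the equivalent models and the others. Our set covers the whole class in finite samples, for every design and without a separation condition. Once $D\gtrsim k+\log p$, its expected size is at most $1+1/p$ times that of the class.

The term $k$, which is absent when the true model is unique, cannot be removed. For $n\ge2k$, $p\ge8k$ and $C\log p\le D\le ck$, the optimal size ratio on the worst design is $\exp\{\Theta((k/D)\log(pD/k))\}$. In contrast, $D\gtrsim\log p$ suffices if each equivalent model need only be covered separately. We also show that excluding every false model has worst-case threshold $k+\min(\sqrt n,k\log p)$, provided $D\gtrsim\log p$, $n\ge2k$ and $p\ge k^3$. The procedures use combinatorial search. The two size guarantees extend to unknown variance when $n\gtrsim k\log p$.

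## 1. Introduction

A model confidence set reports which sparse models are compatible with the data. Wang, Xie and Zhang [20] constructed such sets for high-dimensional linear regression by the repro samples method. Their theory needs no restricted eigenvalue condition, but it assumes that the sparsest true model is unique.

Uniqueness can fail badly. If four columns satisfy $x_1+x_2=x_3+x_4$, their common sum has two representations. Repeating this in $k/2$ independent blocks produces $2^{k/2}$ true models of size $k$. The data cannot favor any of them, so a variable should not be dismissed merely because one true model omits it. The closing paragraph of [20] poses the problem of covering all such equivalent models.

We study this problem in the model
$$
Y=\mu+\sigma U,\qquad \mu=X\beta,\qquad U\sim N(0,I_n),\tag{1}
$$
where $X$ is any fixed $n\times p$ matrix and the sparsest representation of $\mu$ uses $k$ columns. When that representation is unique and $k\log p<0.23n$, the size-constrained search of [20, Appendix A] finds it once $nC_{\min}/\sigma^2$ exceeds about $120\log p$. We ask how much of this guarantee survives without uniqueness.

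The answer depends on what is to be covered. Separation of order $\log p$ still suffices to find one true model, and even most of them. At that separation, a valid set for all of them may have to be exponentially larger than the class itself.

### 1.1. Contributions

The results below take $k$ and $\sigma$ as known, and the lower bounds concern worst-case designs.

1. We construct a set that covers all equivalent models simultaneously, for every design. Its relative excess size is at most $1/p$ once $D\gtrsim k+\log p$ (Theorem 3). A union bound over all models gives only the sufficient condition $D\gtrsim k\log p$.
2. Our main result is a matching lower bound for every procedure, valid for $n\ge2k$ and $p\ge8k$ (Theorem 4). It determines the order of the logarithm of the optimal size ratio throughout $C\log p\le D\le ck$ (Corollary 2).
3. We show that this cost is due to simultaneous coverage. Separate coverage needs only $D\gtrsim\log p$, and so does selection of one true model (Theorem 2). The search in [20], however, can miss every true model with exponentially many repro samples, even when $D$ is of order $k$ (Theorem 1).
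4. We find the separation at which a valid set can contain no false model. For $D\gtrsim\log p$, $n\ge2k$ and $p\ge k^3$, it has order $k+\min(\sqrt n,k\log p)$ (Theorems 5 and 6).

### 1.2. Related works

The quantity $C_{\min}$ comes from Shen et al. [18], who showed that order $\sigma^2\log p/n$ is necessary and sufficient for selecting a unique model. Related analyses of best subset selection appear in [6, 17, 19], and we use their device of counting models by the number of swapped variables. The model confidence sets in [2, 5, 8, 20] target a single model. Simultaneous statements about many models are available when $p<n$ [1], and asymptotically for a fixed finite collection [7]. We know of no earlier minimax bounds for covering a class of equivalent sparse models.

The distinction between covering each point of an identified set and covering the whole set is familiar in econometrics [3, 9]. The second task amounts to familywise error control [16]. Section 5 uses a residual-based radius as in Nickl and van de Geer [15], and its $\sqrt n$ term has the same origin as in sparse detection [10].

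Our main lower bound borrows four tools:

- encoding constraints in a sparse linear system [14];
- graphs of large girth [4];
- a second moment calculation over cycles, familiar from community detection [13];
- Marton's coupling inequality [12].

### 1.3. Notation

For $\tau\subset[p]$, let $V_\tau$ be the span of the corresponding columns and $H_\tau$ the projection onto it. Put $\mathrm{RSS}_\tau=\|(I-H_\tau)Y\|^2$. Let $\mathcal M$ be the collection of models of size $k$, and $\mathrm{RSS}_{\min}=\min_{\tau\in\mathcal M}\mathrm{RSS}_\tau$.

As in [20], $\alpha\in(0,1)$ is the confidence level. We assume $p\ge3$ and write
$$\ell=\log\{2p/(1-\alpha)\}.$$
Positive constants $c,C$, and those implicit in $\asymp$ and $\gtrsim$, depend only on $\alpha$ unless stated otherwise.

### 1.4. Organization

Section 2 defines the target and treats the search for one true model. Section 3 constructs the simultaneous confidence set, and Section 4 shows that its size is optimal. Section 5 considers the exclusion of all false models. Section 6 concludes. Proofs are in Appendices A and B.

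## 2. Finding one of the equivalent models

### 2.1. The equivalence class and its separation

Let $\mathcal S_k$ be the set of means whose sparsest representation has exactly $k$ columns. We consider designs for which it is nonempty. For $\mu\in\mathcal S_k$, the class of true models and the swap distance to it are
$$
\mathcal T(\mu)=\{\tau\in\mathcal M:\mu\in V_\tau\},\qquad
\delta(\tau,\mathcal T)=\min_{\tau'\in\mathcal T}|\tau'\setminus\tau|.
$$
We write $\mathcal T$ when $\mu$ is clear. Define
$$
C_{\min}(\mu)=\min_{|\tau|\le k,\ \tau\notin\mathcal T}\frac{\|(I-H_\tau)\mu\|^2}{n\,\delta(\tau,\mathcal T)},
\qquad
\Omega(D)=\{\mu\in\mathcal S_k:nC_{\min}(\mu)\ge D\sigma^2\}.\tag{2}
$$
If $\mathcal T$ has one member, this is the $C_{\min}$ of [18, 20]. Otherwise the original quantity is zero, whereas (2) remains positive.

A confidence set $\Gamma\subset\mathcal M$ may depend on $X,Y,k,\sigma$ and on independent randomization. It has *marginal level* $\alpha$ if
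$$\mathbb P_\mu(\tau\in\Gamma)\ge\alpha\quad\text{for all }\mu\in\mathcal S_k\text{ and }\tau\in\mathcal T(\mu).$$
It has *simultaneous level* $\alpha$ if
$$\mathbb P_\mu\{\mathcal T(\mu)\subset\Gamma\}\ge\alpha\quad\text{for all }\mu\in\mathcal S_k.$$
Thus coverage is required whatever the separation, while size is assessed on $\Omega(D)$.

### 2.2. Fisher inversion under perfect collinearity

The candidate set of [20] is $S^{(d)}=\{\hat\tau_1,\dots,\hat\tau_d\}$. Here $\hat\tau_b$ minimizes
$$\min_{\beta_\tau,\,t}\|Y-X_\tau\beta_\tau-t\,u_b^*\|^2\tag{3}$$
for an independent draw $u_b^*\sim N(0,I_n)$, either subject to $|\tau|\le k$ or with a penalty $\lambda|\tau|$.

**Theorem 1.** *There is an absolute $c>0$ with the following property. If $n\ge2k$, $p\ge2k$ and $1\le D\le ck$, there are a design and a mean $\mu\in\Omega(D)$ such that, for every $d$,*
$$\mathbb P_\mu\{S^{(d)}\cap\mathcal T\ne\emptyset\}\le d\,e^{-ck}.$$
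*This holds for the constrained search and for every choice of penalties.*

Hence, when $k\gg\log p$, the fixed-$d$ guarantee of [20, Appendix A] does not extend to (2). This is compatible with the remark in [20] that one true model is still covered, since there $d$ may grow without limit. The failure occurs because the neighbors of exponentially many true models offer exponentially many directions in which to fit noise.

### 2.3. Algorithm for marginal coverage

We avoid this failure by retaining every model that no competitor improves by much per swap.

> **Algorithm 1. Marginal confidence set and model selection**
>
> **Step 1.** Form $\Gamma_1=\{\tau\in\mathcal M:\mathrm{RSS}_\tau-\mathrm{RSS}_{\tau'}\le11\sigma^2\ell\,|\tau'\setminus\tau|\text{ for all }\tau'\in\mathcal M\}$.
>
> **Step 2.** Draw $\hat\tau$ uniformly from $\Gamma_1$.

**Theorem 2.** *For every design, $\Gamma_1$ has marginal level $\alpha$. If $\mu\in\Omega(D)$ with $D\ge120\ell$, then*
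$$\mathbb E_\mu|\Gamma_1\setminus\mathcal T|\le|\mathcal T|/p,\qquad \mathbb P_\mu(\hat\tau\notin\mathcal T)\le4/p.$$

The best-fitting model belongs to $\Gamma_1$ and may be false, but a typical member of $\Gamma_1$ is true.

## 3. Construction of a level-$\alpha$ confidence set for all equivalent models

Our construction compares each model with the best-fitting *separated* mean. The following lemma shows that such a mean cannot overfit by more than order $k$, even if the truth is not separated.

**Lemma 1.** *For every design, $\mu\in\mathcal S_k$ and $x>0$, with probability at least $1-2e^{-x}$, all $\nu\in\Omega(120\ell)$ satisfy*
$$\|\nu-\mu\|^2\le4\{\|Y-\nu\|^2-\|Y-\mu\|^2\}+(16k+24x)\sigma^2.$$

The reason is that a separated $\nu$ close to $\mu$ must have a representation within a few swaps of any one fixed true model. The size of $\mathcal T(\mu)$ therefore never enters a union bound.

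> **Algorithm 2. Simultaneous confidence set**
>
> **Step 1.** Find a point $\hat\nu$ of $\Omega(120\ell)$ nearest to $Y$.
>
> **Step 2.** Let $\Gamma_2$ consist of all $\tau\in\mathcal M$ for which
> $$\mathrm{RSS}_\tau\le\|Y-\hat\nu\|^2\qquad\text{or}\qquad\|(I-H_\tau)\hat\nu\|^2\le24(k+\ell)\sigma^2.$$

**Theorem 3.** *For every design, $\Gamma_2$ has simultaneous level $\alpha$. If $\mu\in\Omega(D)$ with $D\ge120\ell$, and $J=\lfloor600(k+\ell)/D\rfloor$, then*
$$\mathbb E_\mu|\Gamma_2\setminus\mathcal T|\le|\mathcal T|\left\{\frac1p+\sum_{j=1}^J\binom kj\binom{p-k}j\right\}.$$
*In particular, $\mathbb E_\mu|\Gamma_2|\le(1+1/p)|\mathcal T|$ when $D>600(k+\ell)$.*

Neither algorithm uses $D$. The noise level can also be estimated.

**Corollary 1.** *Suppose $n\ge200k\ell$. Run both algorithms with $\sigma$ replaced by the smallest integer power of two, $\hat\sigma$, satisfying $\hat\sigma^2\ge2\,\mathrm{RSS}_{\min}/n$. They retain their marginal and simultaneous levels $\alpha$. For $D\ge120\ell$, their bounds on $\mathbb E_\mu|\Gamma\setminus\mathcal T|$, multiplied by three, hold for $\mu\in\Omega(16D)$.*

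## 4. Lower bounds on the size of a simultaneous confidence set

**Theorem 4.** *There is $c>0$ with the following property. Let $n\ge2k$, $p\ge8k$ and $D\ge1$, and let $J\ge6$ be an integer with $JD\le ck$. Then there is an $n\times p$ design on which every set $\Gamma$ of simultaneous level $\alpha$ satisfies*
$$\mathbb P_\mu\left\{|\Gamma|\ge(p/J)^{J/2}\,|\mathcal T(\mu)|\right\}\ge\alpha/2$$
*for some $\mu\in\Omega(D)$.*

When $D\ge120\ell$, an argument using only marginal coverage cannot prove this, because $\Gamma_1$ is small on the same design. We instead construct a mixture of unseparated means that is indistinguishable from a mixture of separated ones. Each unseparated mean has exponentially many additional true models. A coupling shows that the classes of the plausible means, taken together, are far larger than the class of a separated mean.

Define the minimax size ratio
$$I(D)=\sup_X\ \inf_\Gamma\ \sup_{\mu\in\Omega(D)}\frac{\mathbb E_\mu|\Gamma|}{|\mathcal T(\mu)|},$$
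where the infimum is over sets of simultaneous level $\alpha$.

**Corollary 2.** *If $n\ge2k$, $p\ge8k$ and $120\ell\le D\le ck$, with $c$ sufficiently small, then*
$$\log I(D)\asymp\frac kD\log\frac{pD}k.$$
*If $D>600(k+\ell)$, then $I(D)\le1+1/p$.*

For example, take $p\ge k^2$, $k\ge C\log p$ and $D=120\ell$, essentially the separation used in [20, Appendix A]. Marginal coverage is then possible with size ratio $1+1/p$. The minimax ratio for simultaneous coverage is $e^{\Theta(k)}$.

**Remark 1.** The term $\log p$ is needed already for a unique model, by a standard argument. Let $\sigma=1$, $p\ge2k$ and $n\ge k+C\log p$. Take as columns orthonormal vectors $e_1,\dots,e_{k-1}$ and, orthogonal to them, $p-k+1$ unit vectors $x_j$ with $|\langle x_i,x_j\rangle|\le1/2$ for $i\ne j$. For large $M$, the means $\mu_j=M\sum_ie_i+2\sqrt D\,x_j$ lie in $\Omega(D)$ and have unique models $\tau_j$. Since $\|\mu_1-\mu_j\|^2\le12D$, the Cauchy–Schwarz inequality gives $\alpha^2\le e^{12D}\,\mathbb P_{\mu_1}(\tau_j\in\Gamma)$ for any set of marginal level $\alpha$. Hence $\mathbb E_{\mu_1}|\Gamma|\ge\alpha^2e^{-12D}p/2$.

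## 5. Excluding every false model

A small fraction of a large class can still be many models. We therefore also consider the radius
$$R(\Gamma)=\max_{\tau\in\Gamma}\delta(\tau,\mathcal T),\qquad R(\emptyset)=0,$$
which vanishes exactly when $\Gamma$ contains no false model. Put
$$Q=k+\min(\sqrt n,\ k\log p).$$

Fix $0<\eta\le1-\alpha$ and let $x=\log(4/\eta)$. With $\hat\nu$ from Algorithm 2, define
$$\hat r^2=4\left[\|Y-\hat\nu\|^2-\max\{(n-2\sqrt{nx})\sigma^2,\ \mathrm{RSS}_{\min}\}\right]+(16k+24x)\sigma^2,$$
$$\Gamma_3=\{\tau\in\mathcal M:\|(I-H_\tau)\hat\nu\|^2\le\hat r^2\}.$$

**Theorem 5.** *For every design, $\Gamma_3$ has simultaneous level $\alpha$. There is $C=C(\alpha,\eta)$ such that, for $D\ge120\ell$ and $\mu\in\Omega(D)$,*
$$\mathbb P_\mu\{\mathcal T\subset\Gamma_3\text{ and }R(\Gamma_3)\le CQ/D\}\ge1-\eta.$$
*If also $D>CQ$, then $\Gamma_3=\mathcal T$ with probability at least $1-\eta$.*

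**Theorem 6.** *There is $c>0$ with the following property. Let $n\ge2k$, $p\ge k^3$ and $D\ge\log p$, and let $J\ge2$ be an integer with $JD\le cQ$. Then there is an $n\times p$ design on which every set $\Gamma$ of marginal level $\alpha$ satisfies $\mathbb P_\mu\{R(\Gamma)\ge J\}\ge\alpha/2$ for some $\mu\in\Omega(D)$.*

Suppose $k\gg\log p$, $p\ge k^3$ and $n\ge(k\log p)^2$. The three goals then have three different worst-case thresholds.

| Goal | Order of $nC_{\min}/\sigma^2$ |
|---|---|
| Marginal coverage, with a vanishing proportion of false models | $\log p$ |
| Simultaneous coverage, with a vanishing proportion of false models | $k$ |
| Either kind of coverage, with no false model | $k\log p$ |

## 6. Discussion

All equivalent models can be covered in finite samples with no condition on the design. In the worst case, keeping such a set close to the size of the class requires separation of order $k+\log p$, against $\log p$ for a unique model.

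Several limitations remain. Our procedures search over models, and we make no claim of computational efficiency. The constants in the upper and lower bounds are far apart. The lower bounds use specially constructed designs, so particular families of designs may be easier. Finally, Theorem 5 uses the known noise level, and we have not determined the optimal radius for unknown $\sigma$ or for all $p<k^3$.

## Appendix A. Technical proofs: upper bounds

We rescale so that $\sigma=1$ in both appendices. By [11, Lemma 1], each of the events $\chi_r^2>r+2\sqrt{rx}+2x$ and $\chi_r^2<r-2\sqrt{rx}$ has probability at most $e^{-x}$. Consequently, for a projection $H$ of rank at most $r$,
$$\mathbb P(\|HU\|^2>2r+3x)\le e^{-x}.\tag{A.1}$$
A given model has $\binom kj\binom{p-k}j\le p^{2j}$ neighbors at swap distance $j$. Since $p^2e^{-2\ell}\le1/4$,
$$\sum_{j\ge1}p^{2j}e^{-3j\ell}\le\frac{e^{-\ell}}3=\frac{1-\alpha}{6p}.\tag{A.2}$$

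### A.1. Proof of Theorem 2

For $\tau,\tau'\in\mathcal M$ with $|\tau'\setminus\tau|=j$,
$$\mathrm{RSS}_\tau-\mathrm{RSS}_{\tau'}=\|(H_{\tau\cup\tau'}-H_\tau)Y\|^2-\|(H_{\tau\cup\tau'}-H_{\tau'})Y\|^2.\tag{A.3}$$
Both projections have rank at most $j$.

If $\tau\in\mathcal T$, we may replace $Y$ by $U$ in the first term. By (A.1), that term exceeds $11j\ell$ with probability at most $e^{-3j\ell}$. By (A.2), $\mathbb P(\tau\notin\Gamma_1)\le(1-\alpha)/p$, which proves coverage.

Now let $\mu\in\Omega(120\ell)$ and $\tau\notin\mathcal T$, and take $\tau'$ to be a nearest true model. The vector $r=(I-H_\tau)\mu$ lies in the range of the first projection, and $\|r\|^2\ge120j\ell$. So the first term of (A.3) is at least $(\|r\|+Z)^2$, where $Z=\langle U,r\rangle/\|r\|$ is standard normal. This is at least $30j\ell$ except with probability $e^{-15j\ell}$. The second term is at most $11j\ell$ except with probability $e^{-3j\ell}$. Hence $\mathbb P(\tau\in\Gamma_1)\le2e^{-3j\ell}$.

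At most $|\mathcal T|p^{2j}$ models are at distance $j$ from $\mathcal T$, so (A.2) gives the size bound. Finally, by Markov's inequality,
$$\mathbb P(\hat\tau\notin\mathcal T)\le\mathbb P\{|\mathcal T\setminus\Gamma_1|>|\mathcal T|/2\}+\frac{2\,\mathbb E|\Gamma_1\setminus\mathcal T|}{|\mathcal T|}\le\frac4p.\qquad\square$$

### A.2. Proof of Lemma 1

Fix $\tau_0\in\mathcal T(\mu)$. Let $\mathcal E_x$ be the event that
$$\|H_{\tau\cup\tau_0}U\|^2\le2k+3x+11\ell\,|\tau\setminus\tau_0|\quad\text{for all }\tau\in\mathcal M.$$
Apply (A.1) with rank $k+j$ and deviation $x+3j\ell$, and sum using (A.2). This gives $\mathbb P(\mathcal E_x)\ge1-2e^{-x}$.

Take $\nu\in\Omega(120\ell)$ and put $t=\|\nu-\mu\|$. Choose $\tau\in\mathcal T(\nu)$ minimizing $j=|\tau\setminus\tau_0|$. The separation of $\nu$, applied to the model $\tau_0$, gives
$$120\ell j\le\|(I-H_{\tau_0})\nu\|^2\le t^2.$$
Since $\nu-\mu\in V_{\tau\cup\tau_0}$, on $\mathcal E_x$ we have
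$$
\begin{aligned}
\|Y-\nu\|^2-\|Y-\mu\|^2&=t^2-2\langle U,\nu-\mu\rangle\ \ge\ t^2/2-2\|H_{\tau\cup\tau_0}U\|^2\\
&\ge\left(\tfrac12-\tfrac{22}{120}\right)t^2-4k-6x\ \ge\ t^2/4-4k-6x.\qquad\square
\end{aligned}
$$

We record one more consequence. Since $\mathrm{RSS}_\tau\ge\|U\|^2-\|H_{\tau\cup\tau_0}U\|^2$, on $\mathcal E_x$,
$$0\le\|U\|^2-\mathrm{RSS}_{\min}\le13k\ell+3x.\tag{A.4}$$

### A.3. Proof of Theorem 3

The set $\Omega(120\ell)$ is nonempty, because it contains large multiples of any member of $\mathcal S_k$. It is also closed. Indeed, a convergent sequence in it has a subsequence with a constant class, and the inequalities in (2) pass to the limit. Thus $\hat\nu$ exists. We break ties lexicographically.

*Coverage.* If $\|Y-\mu\|\le\|Y-\hat\nu\|$, every true model satisfies the first condition of Step 2. Otherwise, on $\mathcal E_\ell$, Lemma 1 gives $\|\hat\nu-\mu\|^2\le24(k+\ell)$, and every true model satisfies the second. The failure probability is at most $2e^{-\ell}=(1-\alpha)/p$.

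*Size.* Let $\mu\in\Omega(D)$, so that $\|Y-\hat\nu\|\le\|U\|$. Fix $\tau$ with $j=\delta(\tau,\mathcal T)>J$. Put $r=(I-H_\tau)\mu$ and $a=\|r\|^2$. Then $a\ge jD>600(k+\ell)$.

The first condition implies $a+2\langle r,U\rangle\le\|H_\tau U\|^2$. This requires $2\langle r,U\rangle\le-a/2$ or $\|H_\tau U\|^2\ge a/2$. Its probability is therefore at most $e^{-a/32}+e^{-a/8}$.

The second condition implies
$$\|\hat\nu-\mu\|^2\ge\left\{\sqrt a-\sqrt{24(k+\ell)}\right\}^2\ge0.64a.$$
On $\mathcal E_{a/40}$, however, Lemma 1 gives $\|\hat\nu-\mu\|^2\le16k+0.6a<0.63a$.

Hence $\mathbb P(\tau\in\Gamma_2)\le4e^{-a/40}\le4e^{-3j\ell}$. By (A.2), models with $j>J$ contribute at most $|\mathcal T|/p$ to the expectation. Counting all models with $1\le j\le J$ gives the remaining term. $\square$

### A.4. Proof of Corollary 1

The preceding proofs use the noise only through (A.1) and Gaussian tail upper bounds. They remain valid when the algorithms use a fixed $\tilde\sigma\ge\sigma$, with $D$ measured in units of $\tilde\sigma^2$.

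Apply (A.4) with $x=n/50$, together with the tail bounds for the event $3n/4\le\|U\|^2\le2n$. They give $n/2\le\mathrm{RSS}_{\min}\le2n$, except with probability
$$4e^{-n/64}\le4e^{-3k\ell}\le(1-\alpha)p^{-k-2}.$$
Outside this exceptional event, $\hat\sigma$ takes one of two fixed values in $[\sigma,4\sigma)$. A union bound gives noncoverage at most $(1-\alpha)(2/p+p^{-3})\le1-\alpha$. Each of the two values contributes at most the earlier size bound, and the exceptional event contributes at most $\binom pk p^{-k-2}\le1/p$. $\square$

### A.5. Proof of Theorem 5

With probability at least $1-4e^{-x}=1-\eta$, the event $\mathcal E_x$ holds and
$$n-2\sqrt{nx}\le\|U\|^2\le n+2\sqrt{nx}+2x.$$
The maximum in the definition of $\hat r^2$ is then at most $\|U\|^2$. Lemma 1 gives $\|\hat\nu-\mu\|^2\le\hat r^2$, so $\mathcal T\subset\Gamma_3$.

If $\mu\in\Omega(D)$, then also $\|Y-\hat\nu\|\le\|U\|$. By (A.4),
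$$\hat r^2\le4\min\{4\sqrt{nx}+2x,\ 13k\ell+3x\}+16k+24x\le CQ/4.$$
Every $\tau\in\Gamma_3$ then satisfies $D\,\delta(\tau,\mathcal T)\le\|(I-H_\tau)\mu\|^2\le4\hat r^2\le CQ$. $\square$

## Appendix B. Technical proofs: lower bounds

The hypotheses of Theorems 1, 4 and 6 force $k\ge1/c$. By taking $c$ small, we may therefore assume that $k$ is large. A design constructed in fewer than $n$ dimensions is completed with zero rows.

### B.1. Proof of Theorem 1

Let $m=\lfloor(k-1)/2\rfloor$. Take orthonormal vectors $e_0$ and $e_g,e_g',f_{g,1},f_{g,2}$ for $g\in[m]$. Put $w=\sum_g(e_g+e_g')$ and $v=\sum_g(e_g-e_g')$. The columns are $e_0$, the pairs
$$e_g+\epsilon f_{g,a},\qquad e_g'-\epsilon f_{g,a}\qquad(g\in[m],\ a=1,2),$$
and enough copies of $v$ to reach $p$ columns. If $k$ is even, include one further orthonormal vector both as a column and as a summand of $w$. Let $\mu=Mw+\sqrt D\,e_0$.

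*Separation.* In any representation of $w$, the two columns of a pair have equal coefficients, since $f_{g,a}$ must cancel. Comparing the $e_g$ and $e_g'$ coordinates shows that $v$ has total coefficient zero and that each $g$ contributes a complete pair. A model of size at most $k$ spanning $w$ therefore has at most one spare column.

If the spare column is $e_0$, the model is true. Otherwise the model has squared residual $D$ and is one swap from a true model. Residuals of models not spanning $w$ tend to infinity with $M$. Thus, for each $\epsilon>0$, we have $\mu\in\Omega(D)$ when $M$ is large.

*Failure of the search.* Choose $a_g$ to maximize $\langle U,f_{g,a}\rangle$. Let $\tau^*$ be the false model of size $k$ with these pairs and spare column $v$. Its span contains $\sum_gf_{g,a_g}$. Put
$$G=m^{-1/2}\sum_g\max_a\langle U,f_{g,a}\rangle.$$

As $\epsilon\to0$, the spans of all true models converge to one $k$-dimensional space $V_0$. Let $B$ be the squared distance from $U$ to $V_0$. For one draw $u^*$, the criterion (3) of every true model converges almost surely to $B-\zeta^2$. Here $\zeta\sim N(0,1)$ is the component of $U$ along the residual of $u^*$ from $V_0$. The criterion of $\tau^*$ is at most $\mathrm{RSS}_{\tau^*}$, which converges to
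$$B+(\sqrt D+\langle U,e_0\rangle)^2-G^2.$$
None of these criteria depends on $M$.

The variable $G$ is a 1-Lipschitz function of $U$ with mean $\sqrt{m/\pi}$. By Gaussian concentration, for $D\le ck$,
$$\mathbb P\{G^2\le(\sqrt D+\langle U,e_0\rangle)^2+\zeta^2\}\le\tfrac12e^{-ck}.$$
So for small enough $\epsilon$, with probability at least $1-e^{-ck}$, the model $\tau^*$ has a smaller criterion than every true model. It also has the same size, so no true model is selected under either formulation. Fix this $\epsilon$, then choose $M$, and take a union bound over the $d$ draws. $\square$

### B.2. A construction shared by Theorems 4 and 6

A *base system* consists of finitely many columns in a space $E$, vectors $w,e_0\in E$, and a family $\mathcal A$ of sets of $k_0$ columns, each spanning $w$. It must satisfy two conditions.

- **(a)** Every set of at most $k_0$ columns whose span meets $w+\mathbb Re_0$ belongs to $\mathcal A$.
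- **(b)** No set of at most $k_0+1$ columns spans both $w$ and $e_0$.

We may *pad* a system by adding a new orthogonal unit vector, both as a column and as a summand of $w$. This raises $k_0$ by one and preserves (a), (b) and $|\mathcal A|$.

**Lemma 2.** *Take a base system, integers $p'\ge J\ge2$, a number $D>0$ and a finite set $\mathcal N\subset E$. Put $k=k_0+J$. One can add $2J-2$ dimensions, a set $s_0$ of $J$ columns, and $p'$ further columns, and choose a vector $\mu_*$, with the following properties. Write $\mathcal B$ for the family of $J$-subsets of the $p'$ further columns. For $\nu\in\mathcal N$ and $\mu=\mu_*+\nu$:*

1. *If $\nu\in V_a+\mathbb Re_0$ and $\operatorname{dist}(\nu,V_a)^2\ge JD$ for every $a\in\mathcal A$, then $\mu\in\Omega(D)$ and $\mathcal T(\mu)=\{a\cup s_0:a\in\mathcal A\}$. Each $a\cup s$ with $s\in\mathcal B$ is at swap distance $J$ from this class.*
2. *If $\nu\in V_a$ for some $a\in\mathcal A$, then $\mu\in\mathcal S_k$ and $a\cup s\in\mathcal T(\mu)$ for every $s\in\mathcal B$.*

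*Proof.* By (b), a set of at most $k_0+1$ base columns spans $w+\lambda e_0$ for at most one $\lambda$. Choose $\Lambda>0$ so that no such set spans $w+\Lambda e_0$ or $w-\Lambda e_0$.

Take a $J$-dimensional space $W\perp E$ and vectors $u,y_1,\dots,y_{p'}\in W$, any $J$ of which are independent. Take orthonormal $h_1,\dots,h_{J-2}$ orthogonal to $E+W$, with sum $h$. The further columns are the $y_i$, and
$$s_0=\{u+h+\Lambda e_0,\ \ u+h-\Lambda e_0,\ \ h_1,\dots,h_{J-2}\}.$$

We claim that a model of size at most $k$ spans $w+u$ only if it is $a\cup s_0$ or $a\cup s$, with $a\in\mathcal A$ and $s\in\mathcal B$. Its base columns span a vector in $w+\mathbb Re_0$. By (a), there are at least $k_0$ of them, leaving at most $J$ added columns. Let $\theta$ be the total coefficient of the first two columns of $s_0$.

- If $\theta\ne1$, the selected $y_i$ span $u$. There are then $J$ of them, and no other added column.
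- If $\theta=1$, the model contains every $h_i$ and at least one of the first two columns of $s_0$. If it contained only one, at most $k_0+1$ base columns would span $w\pm\Lambda e_0$, which is impossible. So it contains $s_0$.

In both cases exactly $k_0$ base columns remain, and (a) proves the claim.

Let $\mu_*=M(w+u)$. For large $M$, every other model of size at most $k$ has squared distance at least $kD$ from $\mu_*+\nu$, for all $\nu\in\mathcal N$. For the listed models, orthogonality gives
$$\operatorname{dist}(\mu,V_{a\cup s_0})=\operatorname{dist}(\nu,V_a+\mathbb Re_0),\qquad
\operatorname{dist}(\mu,V_{a\cup s})=\operatorname{dist}(\nu,V_a).$$
Both assertions follow, since swap distances are at most $k$ and $s_0$ is disjoint from $a\cup s$. $\square$

### B.3. Proof of Theorem 4

**Step 1: a graph.** Let $N$ be the largest even integer not exceeding $k/60$, and let $m=25N$. There is a graph with $N$ vertices, $m$ edges, maximum degree at most 60, and no cycle shorter than $\frac15\log N$.

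To obtain it, add edges greedily. While there are fewer than $m$ edges, at least $N/6$ vertices have degree below 60. A ball of radius $\frac15\log N$ has at most $2N^{0.82}<N/6$ vertices. So two vertices of degree below 60 are farther apart than this radius, and we join them.

Call these vertices and edges *main*. Add $L=\lfloor\log_2m\rfloor$ disjoint edges $g_1,\dots,g_L$ on $2L$ new vertices.

**Step 2: a base system.** Take orthonormal vectors $e_0$, $e_i$ for each vertex, $e_g$ and $f_g$ for each edge, and $c_{g,i}$ for each edge $g$ and endpoint $i$. Vertex $i$ supplies the two columns
$$e_i-t\sum_{g\ni i}c_{g,i},\qquad t\in\{\pm1\}.$$
Edge $g=\{i,j\}$ supplies the eight columns
$$e_g+t\,c_{g,i}+t'c_{g,j}+\varepsilon(f_g+tt'e_0),\qquad t,t',\varepsilon\in\{\pm1\}.$$

Let $w=\sum_ie_i+\sum_ge_g$. For a sign assignment $\bar z$ to all vertices, let $a_{\bar z}$ contain the column with $t=\bar z_i$ for each vertex, and the two columns with $(t,t')=(\bar z_i,\bar z_j)$ for each edge. It has $k_0=51N+4L$ columns. It spans $w$, with vertex coefficients $1$ and edge coefficients $1/2$. Let $\mathcal A$ be the family of these sets.

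*Condition (a).* A representation of $w+\lambda e_0$ needs a column from each vertex. It also needs two columns with opposite $\varepsilon$ from each edge, because $f_g$ must cancel. With only $k_0$ columns, the vertex coefficients are $1$ and the edge coefficients are $1/2$. The vertex columns define an assignment $\bar z$. The coordinate $c_{g,i}$ says that an average of two signs equals $\bar z_i$, so both signs equal $\bar z_i$. The set is thus $a_{\bar z}$.

*Condition (b).* Suppose at most $k_0+1$ columns span $w$. Then at most one vertex or edge has an extra column. In a representation of $e_0$, the coefficients sum to zero within each vertex, and within each edge separately for $\varepsilon=1$ and $\varepsilon=-1$. They therefore vanish outside the enlarged vertex or edge. Vertex columns have no $e_0$ component. An enlarged edge contributes a multiple of the difference of two columns with the same $\varepsilon$, and this difference has a nonzero $c$ coordinate. So $e_0$ is not spanned.

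Since $J\le ck$, we can pad the system until $k_0=k-J$. With the additions of Lemma 2, the construction uses at most $2k$ dimensions, and at most $4k$ columns other than the $y_i$. We use all remaining columns as $y_i$, so $p'\ge p/2$.

**Step 3: the means.** Let $\rho=\alpha/2000$. For $\xi\in\{\pm1\}^m$, indexed by the main edges, put
$$\nu_\xi=\rho\Big\{\frac{m+2^L-1}2\,e_0+\sum_{g\text{ main}}\xi_gf_g+\sum_{l=1}^L2^{l-2}f_{g_l}\Big\}.$$
Apply Lemma 2 to these vectors, and write $\mu_\xi=\mu_*+\nu_\xi$.

For an assignment $\bar z$, let $z$ be its restriction to the main vertices. Put $b_g=\bar z_i\bar z_j$ for each edge $g=\{i,j\}$, and let $b(z)$ be the vector of these signs on the main edges. Define
$$\kappa(\bar z)=\sum_{l=1}^L(1-b_{g_l})2^{l-2}.$$
As the extension $\bar z$ of $z$ varies, $\kappa(\bar z)$ ranges over $\{0,\dots,2^L-1\}$. This includes $\{0,\dots,m/2\}$.

The space $V_{a_{\bar z}}$ is spanned by the vectors $f_g+b_ge_0$, together with vectors orthogonal to $e_0$ and to all $f_g$. Hence $\nu_\xi\in V_{a_{\bar z}}+\mathbb Re_0$. Using the normal vector $e_0-\sum_gb_gf_g$, we obtain
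$$\operatorname{dist}(\nu_\xi,V_{a_{\bar z}})=\frac{\rho\,|m/2+\kappa(\bar z)-\langle b(z),\xi\rangle|}{\sqrt{1+m+L}}.\tag{B.1}$$

Call $\xi$ *good* if $\langle b(z),\xi\rangle\le m/4$ for all $z$. By Hoeffding's inequality, a uniform $\xi$ fails to be good with probability at most $2^Ne^{-m/32}\le e^{-N/12}$. For good $\xi$, the square of (B.1) is at least $\rho^2N$. This is at least $JD$ when $c\le\rho^2/61$. Lemma 2 then gives
$$\mu_\xi\in\Omega(D),\qquad|\mathcal T(\mu_\xi)|=2^{N+2L}\le2^Nk^2.\tag{B.2}$$

Now take $\xi=b(z)$, and suppose $z'$ differs from $z$ at no more than $N/10$ vertices. Then $\langle b(z'),b(z)\rangle\ge m-12N\ge m/2$. So (B.1) vanishes for some extension $\bar z'$ of $z'$. Lemma 2 gives $\mu_{b(z)}\in\mathcal S_k$ and
$$a_{\bar z'}\cup s\in\mathcal T(\mu_{b(z)})\quad\text{for all }s\in\mathcal B.\tag{B.3}$$

**Step 4: two indistinguishable mixtures.** Let $\bar P_0$ be the law of $Y$ when $\xi$ is uniform. Let $\bar P_1$ be its law when $\xi=b(z)$ with $z$ uniform. Only the main coordinates $Y_g=\langle Y,f_g\rangle\sim N(\rho\xi_g,1)$ depend on $\xi$. Therefore
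$$\frac{d\bar P_1}{d\bar P_0}=\mathbb E_z\prod_g\{1+b_g(z)\tanh(\rho Y_g)\}=\sum_S\prod_{g\in S}\tanh(\rho Y_g),$$
where $S$ runs over sets of main edges in which every vertex has even degree.

Under $\bar P_0$, the $Y_g$ are independent and symmetric, and $\vartheta=\mathbb E\tanh^2(\rho Y_g)\le2\rho^2$. Every such $S$ is an edge-disjoint union of cycles, and there are at most $N60^l$ cycles of length $l$. As $60\vartheta\le e^{-10}$,
$$1+\chi^2(\bar P_1\|\bar P_0)=\sum_S\vartheta^{|S|}\le\exp\Big\{N\sum_{l\ge\frac15\log N}(60\vartheta)^l\Big\}\le e^{2/N}.$$
The total variation distance between the two mixtures is thus at most $N^{-1/2}$.

**Step 5: simultaneous coverage forces many models.** Call $z'\in\{\pm1\}^N$ *retained* if it has an extension $\bar z'$ such that $a_{\bar z'}\cup s\in\Gamma$ for all $s\in\mathcal B$. Let $F$ be the fraction of assignments that are retained.

Marton's inequality [12] states that any law $\pi$ on $\{\pm1\}^N$ can be coupled with the uniform law so that the expected Hamming distance is at most $\{N\,\mathrm{KL}(\pi\|\mathrm{unif})/2\}^{1/2}$. Apply it, for each value of $Y$, to the posterior law of $z$ under $\bar P_1$. We obtain an assignment $z'$ that is uniform and independent of $Y$. We take the randomization in $\Gamma$ to be independent of $(z,z',Y)$.

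The average of these divergences is the mutual information between $z$ and $Y$. It is at most $\rho^2m/2$, by comparison with the law in which the $Y_g$ have mean zero. By Jensen's inequality, the expected Hamming distance between $z$ and $z'$ is at most $2.5\rho N$. So the distance exceeds $N/10$ with probability at most $25\rho=\alpha/80$.

By (B.3), $z'$ is retained whenever this distance is at most $N/10$ and $\Gamma$ covers $\mathcal T(\mu_{b(z)})$. Since $z'$ is uniform and independent of $\Gamma$,
$$\mathbb E_{\bar P_1}F\ge\alpha-\alpha/80.$$
Pass to $\bar P_0$ by Step 4, and discard the $\xi$ that are not good. For large $N$, some good $\xi$ has $\mathbb E_{\mu_\xi}F\ge3\alpha/4$. As $F\le1$, it follows that $\mathbb P_{\mu_\xi}(F\ge\alpha/4)\ge\alpha/2$.

On this event, (B.2) gives
$$\frac{|\Gamma|}{|\mathcal T(\mu_\xi)|}\ge\frac{\alpha}{4k^2}\binom{p'}J\ge\frac\alpha{4k^2}\Big(\frac p{4J}\Big)^{J/2}\Big(\frac pJ\Big)^{J/2}.$$
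The function $(p/4J)^{J/2}$ increases for $6\le J\le p/(4e)$, a range that contains our $J$. It is therefore at least $(p/24)^3\ge(k/3)^3\ge4k^2/\alpha$. This proves the theorem. $\square$

### B.4. Proof of Corollary 2

For the lower bound, apply Theorem 4 with $J=\lfloor c_1k/D\rfloor$, where $c_1\le1$ is its constant. We have $J\ge6$ when $c\le c_1/6$. Then
$$\log I(D)\ge\frac J2\log\frac pJ+\log\frac\alpha2\gtrsim\frac kD\log\frac{pD}k.$$

For the upper bound, the integer $J$ of Theorem 3 satisfies $k/D\le J\le1200k/D\le p$. Hence
$$I(D)\le2\Big\{\sum_{j\le J}\binom pj\Big\}^2\le2(ep/J)^{2J},$$
whose logarithm has the required order. The last assertion is part of Theorem 3. $\square$

### B.5. Proof of Theorem 6

**Case $Q\le2k$.** Use Steps 1–4 of Section B.3, which need only $J\ge2$. Consider the event that $\Gamma$ contains some model $a\cup s$ with $s\in\mathcal B$. By (B.3) with $z'=z$ and marginal coverage, it has probability at least $\alpha$ under every $\mu_{b(z)}$. By Step 4, it has probability at least $\alpha/2$ under $\mu_\xi$ for some good $\xi$. On this event $R(\Gamma)\ge J$, by Lemma 2.

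**Case $Q>2k$.** Now $n>k^2$. Also $J\le2ck$, because $D\ge\log p$ and $Q\le2k\log p$. Put
$$m=\lfloor k/4\rfloor,\quad q=\lfloor p/k\rfloor,\quad n_0=\lfloor n/k\rfloor,\quad \rho^2=\frac\alpha6\min\Big(\frac{\sqrt n}k,\log p\Big).$$
There are unit vectors $f_1,\dots,f_q\in\mathbb R^{n_0}$, any three of them independent, such that
$$\frac1{q^2}\sum_{a,a'}e^{\rho^2\langle f_a,f_{a'}\rangle}\le e^{\rho^4/(2n_0)}+\frac{e^{\rho^2}}q.\tag{B.4}$$
Indeed, for independent uniform unit vectors, the right side bounds the expectation of the left, and general position holds almost surely.

For each $g\in[m]$, place a copy $f_{g,1},\dots,f_{g,q}$ of these vectors in its own orthogonal block. Take orthonormal $e_0,e_1,\dots,e_m$ orthogonal to all blocks. The base columns are
$$e_g\pm(f_{g,a}+e_0),\qquad g\in[m],\ a\in[q].$$
Let $w=\sum_{g=1}^me_g$. Let $\mathcal A$ consist of the sets that choose one complete pair for each $g$, and identify it with $[q]^m$.

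A representation of $w+\lambda e_0$ needs at least two columns for each $g$. Two columns can cancel their block component only if they form a pair. This proves (a). With one spare column, each $g$ has at most three columns. Cancellation in its block then makes the net coefficient of each $f_{g,a}+e_0$ zero, leaving no $e_0$ component. This proves (b).

Pad to $k_0=k-J$ and apply Lemma 2 to
$$\nu_0=m\rho\,e_0,\qquad\nu_a=\rho\sum_{g=1}^m(f_{g,a_g}+e_0)\quad(a\in\mathcal A).$$
The construction uses at most $2k+n/4\le n$ dimensions. It leaves $p'\ge p/2-k\ge J$ columns for the $y_i$.

For every $a\in\mathcal A$ we have $\nu_a\in V_a$ and $\nu_0\in V_a+\mathbb Re_0$. For small $c$,
$$\operatorname{dist}(\nu_0,V_a)^2=\frac{m^2\rho^2}{m+1}\ge\frac{k\rho^2}{10}\ge\frac{\alpha Q}{120}\ge JD.$$
Thus $\mu_*+\nu_0\in\Omega(D)$. Under each $\mu_*+\nu_a$, the set $\Gamma$ contains a model $a\cup s$ with $s\in\mathcal B$ with probability at least $\alpha$.

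Let $P_0$ be the law of $Y$ at $\mu_*+\nu_0$, and let $\bar P$ be the uniform mixture of its laws at $\mu_*+\nu_a$. Since $\nu_a-\nu_0=\rho\sum_gf_{g,a_g}$, inequality (B.4) and $p\ge k^3$ give
$$1+\chi^2(\bar P\|P_0)=\mathbb E_{a,a'}\,e^{\langle\nu_a-\nu_0,\ \nu_{a'}-\nu_0\rangle}\le\exp\Big(\frac{m\rho^4}{2n_0}+\frac{me^{\rho^2}}q\Big)\le\exp\Big(\frac{\alpha^2}{144}+p^{-1/6}\Big).$$
For large $k$, the total variation distance is therefore at most $\alpha/2$. So under $P_0$, with probability at least $\alpha/2$, the set $\Gamma$ contains some $a\cup s$ with $s\in\mathcal B$. By Lemma 2, that model is at swap distance $J$ from $\mathcal T(\mu_*+\nu_0)$. $\square$
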